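# A Short Proof of Consistency for Global Fréchet Manifold Learning, With Application to Distributional Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the main theorem of Gajardo and Müller (2026), a uniform rate of convergence for the map that global Fréchet regression defines from multidimensional scaling coordinates back to a metric space. The proof uses no existing convergence theorem for Fréchet regression or M-estimators. An exact least squares identity reduces the problem to one average of centered residuals, which is controlled by a finite recursion. The only probabilistic tools are the law of large numbers, Markov's inequality and Hoeffding's bound for a finite maximum. The eigengap assumption is not needed. For distributions on the real line with the Wasserstein metric, the same representation yields exact recovery, and sharper rates when the distributions are estimated from samples.

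**Keywords:** least squares, metric entropy, multidimensional scaling, random objects, Wasserstein metric

## 1. Introduction

Samples of distributions, networks or covariance matrices are often analyzed as random objects, that is, as random elements of a metric space (Müller 2016). Multidimensional scaling (MDS) assigns Euclidean coordinates to such data from their pairwise distances (Young and Householder 1938; Hamm et al. 2023). To interpret these coordinates or interpolate between them, one also needs a map in the opposite direction.

Gajardo and Müller (2026) construct this map by global Fréchet regression. Their Theorem 1 gives a rate of convergence that is uniform over the convex hull of the MDS coordinates. Its proof has two layers. The first uses eigenvalue perturbation to recover the dimension, and recovery up to a rigid motion to identify the estimator with an oracle estimator. The second is Theorem 2 of Petersen and Müller (2019), which supplies the rate. That theorem rests on a uniform consistency theorem, an expansion of the estimated weights, a maximal inequality for bracketing entropy, and a peeling argument carried out uniformly in the predictor.

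The closest recent result is by Song et al. (2026, Remark 3), who obtain a uniform rate with a logarithmic factor for observed predictors under a bracketing entropy condition. Their Proposition 1 uses Hölder continuity of the regression function to pass from local to uniform entropy bounds, as we do below. Ghosal et al. (2023) simplified the consistency argument for local Fréchet regression and dispensed with separation of the empirical minimizers.

This paper makes three contributions. First, we replace both layers of the proof by one elementary argument. The Fréchet objective is a least squares fit to squared distances, so it depends on the MDS coordinates only through a column space, and its error is linear in an average of independent centered residuals. No rates for eigenvalues, means, covariances or weights are then required. A bound involving a single net, applied a fixed number of times, replaces the bracketing inequality, and a linear inequality for the exponent of convergence replaces peeling.

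Second, the least squares representation gives short proofs of stronger results for distributional data. Third, we show by an example that the theorem needs the entropy condition of Petersen and Müller (2019), to which its statement refers, and fails under the different condition reprinted in the appendix of Gajardo and Müller (2026).

The individual devices have precedents. The weights were derived from least squares by Petersen and Müller (2019), and Bhattacharjee et al. (2025) interpret the population objective as a regression of squared distances. Invariance of the weights under the MDS change of coordinates is due to Gajardo and Müller (2026). Our recursion is a truncated form of chaining (Dudley 1967), and improving a rate by repeated localization appears, for example, in Koltchinskii and Panchenko (2000).

Section 2 states the main result, Section 3 treats distributional data, and Section 4 is a discussion. Appendix A lists the regularity conditions. The complete proof of the main theorem is Appendix B.1. The remaining proofs are in Appendices B.2 and C.

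## 2. Fréchet Manifold Learning

### 2.1 Preliminaries

Let $(\Omega,d)$ be a totally bounded metric space. Let $\theta$ be a random vector in a compact set $\Theta\subset\mathbb R^m$, with mean $\mu$ and positive definite covariance $\Sigma$. For independent copies $\theta_1,\dots,\theta_n$ of $\theta$, only the objects $\nu_i=\psi(\theta_i)$ are observed, where $\psi:\Theta\to\Omega$ satisfies the following condition.

**(A1)** For some invertible matrix $\mathbf A$ and all $\vartheta,\vartheta'\in\Theta$, $d(\psi(\vartheta),\psi(\vartheta'))=\|\mathbf A(\vartheta-\vartheta')\|_2$.

Put $\mathbf D=(d^2(\nu_i,\nu_j))_{i,j}$ and $\mathbf J=\mathbf I_n-n^{-1}\mathbf 1\mathbf 1^T$. Let $\boldsymbol\Lambda$ be the diagonal matrix of the $\tilde m$ positive eigenvalues of $-\frac12\mathbf{JDJ}$, and let $\mathbf U$ hold corresponding orthonormal eigenvectors. The MDS coordinates $\eta_1,\dots,\eta_n\in\mathbb R^{\tilde m}$ are the columns of $\boldsymbol\Psi=\boldsymbol\Lambda^{1/2}\mathbf U^T$.

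The global Fréchet regression function $\nu_\oplus(x)$ is the minimizer over $w\in\Omega$ of

$$M(w,x)=E\big[\{1+(\theta-\mu)^T\Sigma^{-1}(x-\mu)\}\,d^2(\psi(\theta),w)\big].$$

For predictors $u_1,\dots,u_n$ with mean $\bar u$ and covariance $\mathbf S=n^{-1}\sum_i(u_i-\bar u)(u_i-\bar u)^T$, the sample objective is

$$n^{-1}\sum_{i=1}^n\{1+(u_i-\bar u)^T\mathbf S^{-1}(x-\bar u)\}\,d^2(\nu_i,w).\tag{1}$$

When $u_i=\theta_i$, we denote (1) by $M_n(w,x)$ and its minimizer, the oracle estimator, by $\hat\nu_\oplus(x)$. When $u_i=\eta_i$, we write $\tilde M_n(w,x)$ and $\tilde\nu_\oplus(x)$. The latter is the estimator of interest. Throughout, $p$ ranges over all probability vectors in $\mathbb R^n$, and $\eta_p=\sum_jp_j\eta_j$, $\theta_p=\sum_jp_j\theta_j$.

### 2.2 Global Fréchet Regression as Least Squares

Set $z(x)=(1,x^T)^T$, $z_i=z(\theta_i)$, $\mathbf G=E(z_1z_1^T)$ and $\mathbf G_n=n^{-1}\sum_iz_iz_i^T$. The matrix $\mathbf G$ is invertible because $\Sigma$ is. Define

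$$\beta(w)=\mathbf G^{-1}E\{z_1d^2(\nu_1,w)\},\qquad \xi_i(w)=z_i\{d^2(\nu_i,w)-z_i^T\beta(w)\},\qquad Z_n(w)=n^{-1}\sum_{i=1}^n\xi_i(w).$$

By construction, $E\xi_i(w)=0$.

**Lemma 1** *Suppose that (A1) holds and $\mathbf G_n$ is invertible. Then $\tilde m=m$ and, for all $w$, $p$ and $x$,*

$$\tilde M_n(w,\eta_p)=M_n(w,\theta_p),\qquad M_n(w,x)-M(w,x)=z(x)^T\mathbf G_n^{-1}Z_n(w).$$

The second identity has no remainder term, and $Z_n$ does not depend on $x$.

### 2.3 Consistency

Conditions (U0)–(U2) of Petersen and Müller (2019) are stated in Appendix A. Condition (U2) involves a growth exponent $\alpha>1$. We allow an exponent $\gamma\ge0$ in the entropy condition (U1), where the published condition is the case $\gamma=0$.

**Theorem 1** *Suppose that (A1) and (U0)–(U2) hold. With probability tending to one, $\tilde\nu_\oplus(\eta_p)$ exists and is unique for all $p$. For every $\alpha'>\alpha$,*

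$$\max_{1\le i\le n}d(\tilde\nu_\oplus(\eta_i),\nu_\oplus(\theta_i))\le\sup_p d(\tilde\nu_\oplus(\eta_p),\nu_\oplus(\theta_p))=O_p\big(n^{-1/(2(\alpha'+\gamma-1))}\big).$$

For $\gamma=0$ these are both assertions of Theorem 1 in Gajardo and Müller (2026). Their assumption (A2), that $\mathbf A\Sigma\mathbf A^T$ has distinct eigenvalues, is not needed.

Their theorem assumes the conditions of Petersen and Müller (2019), but their Appendix A reprints (U1) in the different form

$$\int_0^1\sqrt{1+\log N(\epsilon,\Omega,d)}\,d\epsilon<\infty,\tag{2}$$

where $N$ denotes the covering number. Any $T\subset\Omega$ satisfies $N(\delta\epsilon,T,d)\le N(\delta\epsilon/2,\Omega,d)$. Hence (2) implies (U1) with $\gamma=1$, and Theorem 1 gives the rate $n^{-1/(2\alpha')}$. The rate $n^{-1/(2(\alpha'-1))}$ is false in general under (2).

**Proposition 1** *There is a model satisfying (A1), (A2), (U0), (2), and (U2) with $\alpha=4$, in which $\sup_pd(\tilde\nu_\oplus(\eta_p),\nu_\oplus(\theta_p))$ is not $O_p(n^{-1/(2(\alpha'-1))})$ for $\alpha'=4.1$.*

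## 3. Fréchet-Wasserstein Manifold Learning: Exact Recovery and Uncertainty

Identifying a distribution on the real line with its quantile function embeds the 2-Wasserstein space isometrically in $L^2(0,1)$. In any Hilbert space the error in Theorem 1 vanishes, with no entropy or growth condition.

**Corollary 1** *Suppose that $\Omega$ is a subset of a real Hilbert space with the induced metric, (A1) holds, and $\mathbf G_n$ is invertible. For every $p$, the functions $\tilde M_n(\cdot,\eta_p)$ and $M(\cdot,\theta_p)$ have the same minimizers. If $\Omega$ is convex, then*

$$\tilde\nu_\oplus(\eta_p)=\nu_\oplus(\theta_p)=\sum_{j=1}^np_j\nu_j .$$

Now suppose that each $\nu_i$ is an absolutely continuous distribution, seen only through a conditionally i.i.d. sample of size at least $N_n$, where $N_n\to\infty$. Apply MDS to the empirical distributions, keeping the $\hat m$ eigenvalues that are at least $n\kappa_n$, where $0<\kappa_n\to0$. Denote the resulting coordinates by $\hat\eta_i$. Let $\check\nu_\oplus$ minimize (1) with these predictors and with the empirical distributions as responses. For a distribution with distribution function $F$ and density $f$, put $J_2=\int F(1-F)/f$.

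**Theorem 2** *Suppose that (A1) holds, the quantile functions of $\Omega$ form a closed convex subset of $L^2(0,1)$, and $J_2$ is bounded on $\Omega$. Then*

$$n^{-1}\sum_{j=1}^nd(\check\nu_\oplus(\hat\eta_j),\nu_j)=O_p(N_n^{-1/2}),\qquad \sup_pd(\check\nu_\oplus(\hat\eta_p),\nu_\oplus(\theta_p))=O_p(n^{1/2}N_n^{-1/2}).$$

Together with Corollary 1, this implies all three assertions of Theorem 2 in Gajardo and Müller (2026), whose threshold is a particular choice of $\kappa_n$ and whose bounds contain the larger term $n^{3/2}N_n^{-1/2}$.

## 4. Discussion

The simplification has two sources. The least squares identities are exact, so the randomness of the design enters only through a bound on $\mathbf G_n^{-1}$. In addition, the theorem allows any $\alpha'>\alpha$, and this slack lets us work with a fixed number of scales and compare exponents only.

The second choice has a cost: the argument as given does not produce logarithmic refinements such as those of Song et al. (2026). We have also not treated the bounded-support corollary or the distributional regression results of Gajardo and Müller (2026).

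## Appendix A. Additional Assumptions

Let $\mathcal X=\{x:\|x\|_2\le B\}$ be a ball containing $\Theta$, so that it contains every $\theta_p$. Write $B_\delta(w)$ for the open ball of radius $\delta$ about $w\in\Omega$, and $N(\epsilon,T,d)$ for the least number of balls of radius $\epsilon$ that cover $T$.

**(U0)** Almost surely, $\nu_\oplus(x)$ and $\hat\nu_\oplus(x)$ exist and are unique for all $x\in\mathcal X$. For each $\varepsilon>0$,

$$\inf_{x\in\mathcal X}\ \inf_{d(w,\nu_\oplus(x))>\varepsilon}\{M(w,x)-M(\nu_\oplus(x),x)\}>0.$$

The corresponding infimum for $M_n$ and $\hat\nu_\oplus$ is at least some $\zeta(\varepsilon)>0$ with probability tending to one.

**(U1)** As $\delta\to0$,

$$\int_0^1\sup_{x\in\mathcal X}\sqrt{1+\log N(\delta\epsilon,B_\delta(\nu_\oplus(x)),d)}\,d\epsilon=O(\delta^{-\gamma}).$$

**(U2)** There are $\tau,D>0$ and $\alpha>1$ such that $M(w,x)-M(\nu_\oplus(x),x)\ge D\,d^\alpha(w,\nu_\oplus(x))$ whenever $x\in\mathcal X$ and $d(w,\nu_\oplus(x))<\tau$.

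The proof of Theorem 1 does not use the last sentence of (U0). The exponent $\gamma$, and the corresponding rate for the oracle estimator, appear in the revised arXiv version of Petersen and Müller (2019). See Im et al. (2026) for the failure of the case $\gamma=0$ in Wasserstein space.

## Appendix B. Auxiliary Results and Proofs

Positive constants $c$ and $C$ depend only on the model and may change from line to line. Statements about minimizers are understood in outer probability if necessary.

### B.1 Proof of the Main Result

**Proof of Lemma 1.** Block inversion of $\mathbf G$ gives

$$1+(\vartheta-\mu)^T\Sigma^{-1}(x-\mu)=z(x)^T\mathbf G^{-1}z(\vartheta),$$

and the same identity holds for any empirical distribution with invertible covariance. Thus $M(w,x)=z(x)^T\beta(w)$, and (1) is the value at $x$ of the affine least squares fit to the points $(u_i,d^2(\nu_i,w))$. In particular,

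$$M_n(w,x)=z(x)^T\mathbf G_n^{-1}\,n^{-1}\sum_iz_id^2(\nu_i,w).$$

Subtracting $z(x)^T\beta(w)$ gives the second identity of the lemma.

Let $\boldsymbol\Phi$ have rows $(\theta_i-\bar\theta)^T$. It has rank $m$ because $\mathbf G_n$ is invertible. Expanding the squared distances in (A1) gives

$$-\tfrac12\mathbf{JDJ}=\boldsymbol\Phi\mathbf A^T\mathbf A\boldsymbol\Phi^T.\tag{3}$$

This matrix is positive semidefinite, so it also equals $\boldsymbol\Psi^T\boldsymbol\Psi$. Hence $\boldsymbol\Psi^T$ and $\boldsymbol\Phi$ have the same column space, and $\tilde m=m$. Fitted values depend only on the column space of the design, so $\tilde M_n(w,\eta_j)=M_n(w,\theta_j)$ for all $j$. Both fits are affine, and averaging with weights $p_j$ gives the first identity. ∎

Since $|d^2(\nu_i,u)-d^2(\nu_i,v)|\le2\operatorname{diam}(\Omega)\,d(u,v)$ and $z_i$ is bounded, there is a constant $L$ with

$$\|\xi_i(u)-\xi_i(v)\|_\infty\le L\,d(u,v).$$

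For nonempty $T\subset\Omega$, let $K(T,s)$ be the least number of sets of diameter at most $s$ that cover $T$, and put

$$\omega(T,r)=\sup\{\|Z_n(u)-Z_n(v)\|_\infty:\ u,v\in T,\ d(u,v)\le r\}.$$

Then $\omega(T,r)\le Lr$. The supremum is measurable because $Z_n$ is continuous and $\Omega$ is separable.

We use the following consequence of Hoeffding's lemma (Boucheron et al. 2013, Lemma 2.2 and Section 2.5). If each of $X_1,\dots,X_\ell$ is an average of $n$ independent centered variables bounded in absolute value by $a$, then

$$E\max_{j\le\ell}|X_j|\le a\sqrt{2\log(2\ell)/n}.\tag{4}$$

**Lemma 2** *For nonrandom $T\subset\Omega$ and $0<s\le r$,*

$$E\omega(T,r)\le2E\omega(T,s)+Cr\sqrt{\{1+\log K(T,s)\}/n}.$$

**Proof.** Choose one point of $T$ in each set of a minimal cover. Any $u,v\in T$ with $d(u,v)\le r$ are within $s$ of chosen points $u',v'$. Then $d(u',v')\le3r$ and

$$\|Z_n(u)-Z_n(v)\|_\infty\le2\omega(T,s)+\|Z_n(u')-Z_n(v')\|_\infty.$$

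Apply (4) with $a=3Lr$ to the coordinates of these last differences, of which there are at most $(m+1)K(T,s)^2$. ∎

**Proof of Theorem 1.** Write $w_x=\nu_\oplus(x)$, $\hat w_x=\hat\nu_\oplus(x)$ and $R_n=\sup_{x\in\mathcal X}d(\hat w_x,w_x)$. By the law of large numbers, with probability tending to one $\mathbf G_n$ is invertible and $\|\mathbf G_n^{-1}\|\le C$. On this event, Lemma 1 and (U0) show that $\tilde\nu_\oplus(\eta_p)$ exists, is unique and equals $\hat w_{\theta_p}$ for all $p$. It therefore suffices to bound $R_n$.

*Step 1: Stability of minimizers.* Using (U2) when $d(w,w_x)<\tau$, and (U0) with boundedness of $\Omega$ otherwise, we have

$$M(w,x)-M(w_x,x)\ge c\,d^\alpha(w,w_x)\qquad(w\in\Omega,\ x\in\mathcal X).$$

So for any function $h$, a minimizer $v$ of $M(\cdot,x)+h$ satisfies $c\,d^\alpha(v,w_x)\le h(w_x)-h(v)$. Taking $h=M(\cdot,x')-M(\cdot,x)=\{z(x')-z(x)\}^T\beta(\cdot)$, where $\beta$ is bounded, gives

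$$d^\alpha(w_{x'},w_x)\le C\|x'-x\|_2\qquad(x,x'\in\mathcal X).\tag{5}$$

Taking $h=M_n(\cdot,x)-M(\cdot,x)$ and using Lemma 1 gives, on the event above,

$$d^\alpha(\hat w_x,w_x)\le C\|Z_n(\hat w_x)-Z_n(w_x)\|_\infty\qquad(x\in\mathcal X).\tag{6}$$

*Step 2: Oscillation of $Z_n$ on $T_\delta=\bigcup_{x\in\mathcal X}B_\delta(w_x)$.* The integrand in (U1) is nonincreasing, so its value at $\epsilon$ is at most $1/\epsilon$ times the integral. Apply this with radius $2\delta$ and $\epsilon=s/(4\delta)$. For some $\delta_0\in(0,1/2]$, all $0<s\le\delta\le\delta_0$ and all $x\in\mathcal X$, we obtain

$$\sqrt{1+\log K(B_{2\delta}(w_x),s)}\le C\delta^{1-\gamma}/s.$$

By (5), the balls $B_{2\delta}(w_x)$ with $x$ in a $c\delta^\alpha$-net of $\mathcal X$ cover $T_\delta$. Such a net needs at most $C\delta^{-m\alpha}$ points. As $\delta^{1-\gamma}/s\ge1$, it follows that

$$\sqrt{1+\log K(T_\delta,s)}\le C(\delta^{1-\gamma}/s)\sqrt{\log(1/\delta)}.$$

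Fix an integer $k\ge1$ and put $q=n^{1/(2k)}$. For $0<r\le\delta$, Lemma 2 with $s=r/q$ gives

$$E\omega(T_\delta,r)\le2E\omega(T_\delta,r/q)+Cq\,\delta^{1-\gamma}\sqrt{\log(1/\delta)/n}.$$

The last term does not depend on $r$. Starting from $r=\delta$, after $k$ applications we reach $r=\delta n^{-1/2}$, where $\omega(T_\delta,r)\le L\delta n^{-1/2}$. Therefore

$$E\omega(T_\delta,\delta)\le C2^k\,n^{1/(2k)-1/2}\,\delta^{1-\gamma}\sqrt{\log(1/\delta)}.\tag{7}$$

*Step 3: The exponent.* Call $b\ge0$ admissible if $P(R_n<\delta_0n^{-b})\to1$. Lemma 2 with $T=\Omega$ and fixed $s$ gives $\limsup_nE\omega(\Omega,\operatorname{diam}\Omega)\le2Ls$. Since $s$ can be arbitrarily small, (6) shows that $0$ is admissible.

Let $b$ be admissible and put $\delta=\delta_0n^{-b}$. With probability tending to one, $\hat w_x\in B_\delta(w_x)$ for all $x\in\mathcal X$, and (6) gives $R_n^\alpha\le C\omega(T_\delta,\delta)$. By Markov's inequality and (7) with $k$ large enough, every $b'\ge0$ with

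$$\alpha b'<\tfrac12+(1-\gamma)b$$

is then admissible. So the supremum $b^*$ of the admissible numbers satisfies $\alpha b^*\ge\frac12+(1-\gamma)b$ for every admissible $b$. Either $b^*=\infty$, or letting $b\to b^*$ yields

$$b^*\ge\frac1{2(\alpha+\gamma-1)}.$$

Every number in $[0,b^*)$ is admissible, including $1/(2(\alpha'+\gamma-1))$ for each $\alpha'>\alpha$. This bounds the supremum over $p$. The maximum over $i$ is covered by taking $p$ to be a coordinate vector. ∎

### B.2 Proofs for Section 3

**Proof of Corollary 1.** For $\vartheta_j\in\Theta$ and real $c_j$ with $\sum_jc_j=0$, (A1) gives

$$\Big\|\sum_jc_j\psi(\vartheta_j)\Big\|^2=-\frac12\sum_{i,j}c_ic_j\,d^2(\psi(\vartheta_i),\psi(\vartheta_j))=\Big\|\mathbf A\sum_jc_j\vartheta_j\Big\|_2^2.$$

So $\psi$ preserves affine relations. It therefore agrees on $\Theta$ with the affine map $\bar\psi$ determined by its values at $m+1$ affinely independent points of $\Theta$. In

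$$d^2(\psi(\vartheta),w)=\|\psi(\vartheta)\|^2+\{\|w\|^2-2\langle\bar\psi(\vartheta),w\rangle\},$$

the first term does not involve $w$ and the second is affine in $\vartheta$. Least squares fitting is linear and reproduces affine functions. Hence $M(w,x)$ and $M_n(w,x)$ both equal $\|w-\bar\psi(x)\|^2$ up to terms that do not involve $w$. The result follows from Lemma 1 and $\bar\psi(\theta_p)=\sum_jp_j\nu_j$. ∎

**Proof of Theorem 2.** Let $\mathbf Q$ and $\hat{\mathbf Q}$ be the operators $L^2(0,1)\to\mathbb R^n$ whose rows are the true and the empirical quantile functions. Put $\Delta=\|\hat{\mathbf Q}-\mathbf Q\|_F$, where $\|\cdot\|_F^2$ is the sum of the squared row norms. The expected squared Wasserstein distance between a distribution and its empirical version from $\ell$ observations is at most $2J_2/(\ell+1)$ (Bobkov and Ledoux 2019, Theorem 5.1). Thus $\Delta^2=O_p(n/N_n)$.

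The eigenvalues used in MDS are the squared singular values of $\mathbf J\hat{\mathbf Q}$. By (3), $\mathbf{JQ}$ has rank at most $m$, and its $m$th squared singular value divided by $n$ converges almost surely to $\lambda_{\min}(\mathbf A\Sigma\mathbf A^T)>0$. Corresponding singular values of the two operators differ by at most $\Delta=o_p(n^{1/2})$. Since $\kappa_n\to0$, we may assume that $\hat m\ge m$, and also that $\mathbf G_n$ is invertible.

Let $\mathbf P$ be the orthogonal projection onto the span of the retained eigenvectors. Then $\mathbf{PJ}=\mathbf P$, and the hat matrix for the predictors $\hat\eta_i$ with intercept is $\mathbf H=\mathbf I_n-\mathbf J+\mathbf P$. A truncated singular value decomposition is a best approximation in $\|\cdot\|_F$ among operators of no larger rank (Eckart and Young 1936). Hence

$$\|\hat{\mathbf Q}-\mathbf H\hat{\mathbf Q}\|_F=\|\mathbf J\hat{\mathbf Q}-\mathbf{PJ}\hat{\mathbf Q}\|_F\le\|\mathbf J\hat{\mathbf Q}-\mathbf{JQ}\|_F\le\Delta,$$

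so that $\|\mathbf H\hat{\mathbf Q}-\mathbf Q\|_F\le2\Delta$.

At $\hat\eta_p$, the squared distances in (1) have coefficient vector $\mathbf Hp$, whose entries sum to one. Thus $\check\nu_\oplus(\hat\eta_p)$ is the projection of $p^T\mathbf H\hat{\mathbf Q}$ onto the closed convex set of quantile functions of $\Omega$. This projection is 1-Lipschitz and fixes $p^T\mathbf Q$, which is $\nu_\oplus(\theta_p)$ by Corollary 1. Therefore

$$d(\check\nu_\oplus(\hat\eta_p),\nu_\oplus(\theta_p))\le\|p^T(\mathbf H\hat{\mathbf Q}-\mathbf Q)\|_{L^2}.$$

The right side is at most $2\Delta$ for every $p$. By the Cauchy–Schwarz inequality, its average over the $n$ coordinate vectors is at most $2\Delta n^{-1/2}$. ∎

## Appendix C. An Example for the Global Entropy Condition

This appendix is not used in the proofs above. Points of $\Omega$ are represented by their distance functions, as in the classical constructions of Kuratowski and Katětov.

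**Proof of Proposition 1.** *The model.* Let $\Theta$ be the unit circle and $\theta=(S\sqrt{1-U^2},U)^T$, where $U$ is uniform on $[-1,1]$ and $S$ is an independent fair sign. Then $\mu=0$ and $\Sigma=\operatorname{diag}(2/3,1/3)$.

Let $\mathcal F$ be the set of $1/10$-Lipschitz functions on $\Theta$ that are odd in each coordinate. It is convex and compact in the supremum norm, and $\log N(\epsilon,\mathcal F,\|\cdot\|_\infty)\le C/\epsilon$ (van der Vaart and Wellner 1996, Theorem 2.7.1). Each $f\in\mathcal F$ vanishes on the axes, so $\|f\|_\infty\le1/10$. By symmetry, $Ef(\theta)=0$ and $E\{\theta f(\theta)\}=0$. For $\|t\|_2\le1$ define

$$\Pi(f)=\|f\|_\infty^4+Ef^4(\theta),\qquad a_f=\tfrac12+\Pi(f)+f,\qquad \chi(t)=1-\|t\|_2^2,$$

$$g_{t,f}(\vartheta)=\{\|\vartheta-t\|_2^2+\chi(t)a_f(\vartheta)\}^{1/2}.$$

Here $\Pi$ is strictly convex and $1/4\le a_f\le3/4$. Let $\Omega$ be the set of all $g_{t,f}$ with the supremum metric, and put $\psi(\vartheta)=g_{\vartheta,0}=\|\cdot-\vartheta\|_2$. Then (A1) and (A2) hold with $\mathbf A=\mathbf I_2$.

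Writing $t=\rho v$ with $\|v\|_2=1$ and $0\le\rho\le1$, we have

$$g_{t,f}^2(\vartheta)=\rho\|\vartheta-v\|_2^2+(1-\rho)h^2(\vartheta),\qquad h=\{1-\rho+(1+\rho)a_f\}^{1/2}.$$

The function $h^2$ is $1/5$-Lipschitz and at least $1/2$, so $h$ is 1-Lipschitz. By the triangle inequality in $\mathbb R^2$, so is $g_{t,f}$. Also $g_{t,f}(\vartheta)+g_{t,f}(\vartheta')\ge\|\vartheta-\vartheta'\|_2$. These two properties give $d(\psi(\vartheta),g_{t,f})=g_{t,f}(\vartheta)$.

Changing first $f$ and then $t$, and using $|\sqrt a-\sqrt b|\le\sqrt{|a-b|}$ for the latter change, gives

$$d(g_{t,f},g_{t',f'})\le C\{\chi(t)^{1/2}\|f-f'\|_\infty+\|t-t'\|_2^{1/2}\}.\tag{8}$$

Thus $\Omega$ is compact and $\log N(\epsilon,\Omega,d)\le C/\epsilon$, which implies (2).

*Conditions (U0) and (U2).* Since least squares reproduces affine functions,

$$M(g_{t,f},x)=\tfrac32+\tfrac12\|t\|_2^2-2t^Tx+\chi(t)\Pi(f).$$

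Let $t_x$ be the projection of $2x$ onto the unit disc. By (8),

$$M(g_{t,f},x)-M(g_{t_x,0},x)\ge\tfrac12\|t-t_x\|_2^2+\chi(t)\|f\|_\infty^4\ge c\,d^4(g_{t,f},g_{t_x,0}).$$

This proves $\nu_\oplus(x)=g_{t_x,0}$, (U2) with $\alpha=4$, and the population part of (U0).

For $n\ge3$, $\mathbf G_n$ is almost surely invertible. Then $M_n$ has the same form as $M$, with $\Pi(f)$ replaced by $\Pi(f)+\ell_{n,x}(f)$, where $\ell_{n,x}(f)$ is the least squares fit of the values $f(\theta_i)$ at $x$. This continuous, strictly convex function of $f$ has a unique minimizer $\hat f$, with minimum $V\le0$. The remaining function $\frac12\|t\|_2^2-2t^Tx+V\chi(t)$ is strictly convex. It has a unique minimizer $\hat t$ on the disc, and $\|\hat t\|_2\le2\|x\|_2$. Since $g_{t,f}$ does not depend on $f$ when $\chi(t)=0$, the minimizer $g_{\hat t,\hat f}$ is unique in $\Omega$.

The first paragraph of Step 3 in Appendix B.1 does not use (U1). It shows that $R_n$ and $\omega(\Omega,\operatorname{diam}\Omega)$ tend to zero in probability. When $R_n<\varepsilon/2$, Lemma 1 gives, uniformly over $x\in\mathcal X$ and $d(w,\hat w_x)>\varepsilon$,

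$$M_n(w,x)-M_n(\hat w_x,x)\ge M_n(w,x)-M_n(w_x,x)\ge c(\varepsilon/2)^4-o_p(1).$$

This completes the verification of (U0).

*The lower bound.* Take $p_j=1/n$, so that $x=\bar\theta=O_p(n^{-1/2})$. Now $\hat f$ minimizes $\Pi(f)+P_nf$, where $P_nf=n^{-1}\sum_if(\theta_i)$. We have $g_{0,f}^2-g_{0,0}^2=\Pi(f)+f$, $\max f=\|f\|_\infty$ and $g_{0,f}\le2$. Together with (8), these give

$$d(\tilde\nu_\oplus(\eta_p),\nu_\oplus(\theta_p))\ge\tfrac14\|\hat f\|_\infty-O_p(n^{-1/4}).\tag{9}$$

Let $W(\delta)=\sup\{|P_nf|:f\in\mathcal F,\ \|f\|_\infty\le\delta\}$. By Hoeffding's inequality, $n^{1/2}P_nf$ has sub-Gaussian increments in the supremum norm. Dudley's bound (van der Vaart and Wellner 1996, Corollary 2.2.8) therefore gives

$$EW(\delta)\le Cn^{-1/2}\int_0^{2\delta}\epsilon^{-1/2}d\epsilon\le C\sqrt{\delta/n}.\tag{10}$$

For a bound in the other direction, let $\delta$ be small with $n\delta\ge1$. Choose a number of order $1/\delta$ of points $v_j$, at mutual distances at least $2\delta$, on the arc with angles in $[\pi/6,\pi/3]$. Define $\phi_j=(\delta-\|\cdot-v_j\|_2)_+/10$ on the first quadrant, and extend it to be odd in each coordinate. These tents sit on disjoint open discs, so every sum $\sum_j\pm\phi_j$ lies in $\mathcal F$ and has norm at most $\delta$. Hence $W(\delta)\ge Y:=\sum_j|X_j|$, where $X_j=P_n\phi_j$.

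From $E\phi_j^2(\theta)\asymp\delta^3$ and $E\phi_j^4(\theta)\le C\delta^5$ we get $EX_j^2\asymp\delta^3/n$ and $EX_j^4\le C\delta^6/n^2$. Hölder's inequality, $E|X_j|\ge(EX_j^2)^{3/2}(EX_j^4)^{-1/2}$, gives $EY\ge c\sqrt{\delta/n}$. The Cauchy–Schwarz inequality gives $EY^2\le C\delta/n$. The Paley–Zygmund inequality $P(Y\ge EY/2)\ge(EY)^2/(4EY^2)$ now yields

$$P\{W(\delta)\ge c\sqrt{\delta/n}\}\ge c.$$

Take $\delta=n^{-0.15}$. Since $\mathcal F=-\mathcal F$, with probability bounded away from zero

$$P_n\hat f\le\min_{f\in\mathcal F}\{\Pi(f)+P_nf\}\le2\delta^4-W(\delta)\le2n^{-0.6}-cn^{-0.575}.$$

On the event $\|\hat f\|_\infty\le n^{-0.16}$, however, $|P_n\hat f|\le W(n^{-0.16})$, which is $O_p(n^{-0.58})$ by (10). Therefore $\liminf_nP(\|\hat f\|_\infty>n^{-0.16})>0$. For $\alpha'=4.1$ we have $1/(2(\alpha'-1))>0.16$, so (9) proves the proposition. ∎

## References

S. Bhattacharjee, B. Li, and L. Xue. Nonlinear global Fréchet regression for random objects via weak conditional expectation. *The Annals of Statistics*, 53:117–143, 2025.

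S. Bobkov and M. Ledoux. *One-dimensional Empirical Measures, Order Statistics and Kantorovich Transport Distances*. American Mathematical Society, 2019.

S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities: A Nonasymptotic Theory of Independence*. Oxford University Press, 2013.

R. M. Dudley. The sizes of compact subsets of Hilbert space and continuity of Gaussian processes. *Journal of Functional Analysis*, 1:290–330, 1967.

C. Eckart and G. Young. The approximation of one matrix by another of lower rank. *Psychometrika*, 1:211–218, 1936.

Á. Gajardo and H.-G. Müller. Global Fréchet manifold learning for random objects, with application to low-dimensional Wasserstein representations of distributional data. *Journal of Machine Learning Research*, 27(61):1–49, 2026.

A. Ghosal, W. Meiring, and A. Petersen. Fréchet single index models for object response regression. *Electronic Journal of Statistics*, 17:1074–1112, 2023.

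K. Hamm, N. Henscheid, and S. Kang. Wassmap: Wasserstein isometric mapping for image manifold learning. *SIAM Journal on Mathematics of Data Science*, 5:475–501, 2023.

C. J. Im, J. M. Jeon, and B. U. Park. A note on a local entropy condition in the Wasserstein space. arXiv:2609.08403, 2026.

V. Koltchinskii and D. Panchenko. Rademacher processes and bounding the risk of function learning. In *High Dimensional Probability II*, pages 443–457. Birkhäuser, 2000.

H.-G. Müller. Peter Hall, functional data analysis and random objects. *The Annals of Statistics*, 44:1867–1887, 2016.

A. Petersen and H.-G. Müller. Fréchet regression for random objects with Euclidean predictors. *The Annals of Statistics*, 47:691–719, 2019. Revised version at arXiv:1608.03012.

W. Song, P. Dubey, H.-G. Müller, and A. Petersen. Inference for Fréchet regression. arXiv:2605.19519, 2026.

A. W. van der Vaart and J. A. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.

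G. Young and A. S. Householder. Discussion of a set of points in terms of their mutual distances. *Psychometrika*, 3:19–22, 1938.
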